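\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bN{\mathbb{N}}
\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cD{\mathcal{D}}
\newcommand\cK{\mathcal{K}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\ind[1]{\mathbf{1}\left[#1\right]}
\newcommand\trel{t_{\mathrm{rel}}}
\newcommand\tent{t_{\mathrm{ent}}}
\newcommand\Gbal{G^{\mathrm{bal}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Admission Control without Metastability:\\ Near-Optimal Balanced Policies with Dimension-Free Relaxation Time}
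\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that admission control can remove slow mixing from a large family of product-form queueing systems, at a small cost in reward and without destroying the product form. For loss networks, the result is as follows. Whatever the number of classes, the loads, and the capacity constraints, there is a balanced policy that blocks at most a fraction $\varepsilon$ more of the offered load than the best balanced policy, and whose relaxation time is at most $2/\varepsilon^2$ times the longest mean holding time. Starting empty, the network then reaches equilibrium in a time logarithmic in the total load. The best balanced policy itself can have an exponentially large relaxation time. We derive this from a trade-off between reward and relaxation time that holds in all monotone Whittle networks, and whose exponent is optimal in this class. We then extend the guarantee to phase-type service requirements and to order-independent queues with abandonment, including redundancy systems on arbitrary compatibility graphs.
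\end{abstract}

\section{Introduction}

In this paper, we study how long a queueing system under \emph{balanced} admission control takes to reach equilibrium. Balanced policies were first developed for Whittle networks~\cite{BJP04,JM10}. Comte and Moyal~\cite{CM25} extended them to quasi-reversible systems, where such a policy multiplies the stationary measure by a known function. They proved that, on a finite state space, the best balanced policy solves a linear program and can be taken deterministic. They also used the product form to estimate policy gradients from a trajectory, following~\cite{CJSS25}.

All of this concerns the stationary distribution, and it is useful only if the system gets close to that distribution in a reasonable time. The gradient estimates of~\cite[Section~6.2.1]{CM25} are biased until it does, and the guarantees of~\cite{CJSS25} involve constants that come from an assumed Lyapunov function. The difficulty is a real one. Product-form loss networks have phase transitions~\cite{K91,RSZM02}, and can stay in one phase for a time that is exponential in their size~\cite{MWW09}. Optimizing the policy does not help: we will see a loss network in which every optimal balanced policy has an exponentially large relaxation time.

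Our main result (Theorem~\ref{theo:main}) says that the difficulty disappears once we give up a little reward. Take a Whittle network in which an extra customer neither speeds up the other classes nor decreases the total departure rate. Allow arbitrary capacity constraints and an arbitrary non-decreasing holding cost. Then, for any $\tau>0$, each balanced policy with finite support can be replaced with a balanced policy whose relaxation time is at most~$\tau$ and whose gain is smaller by at most
\[
r\sqrt{2\Lambda H/\tau}.
\]
Here $r$ is the reward per customer, $\Lambda$ is the throughput of the original policy, and $H$ is an entropy, equal to the logarithm of the normalizing constant when that policy is deterministic. If each customer leaves at rate at least $\zeta>0$, then $\Lambda$ and $\zeta H$ are both bounded by the total arrival rate. Giving up a fraction $\varepsilon$ of the offered reward then yields a relaxation time of at most $2/(\varepsilon^2\zeta)$, together with a modified logarithmic Sobolev inequality with the same constant (Corollary~\ref{coro:optimal}). This constant does not depend on the number of classes, the loads, or the constraints. To our knowledge, earlier bounds of this quality require a light load, weak constraints, or a special geometry; see Section~\ref{sec:related}.

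The policy is obtained by maximizing the gain minus two penalties. The first one penalizes entropy, so that committing to one phase is better than hesitating between several. The second one makes the solution smooth. The optimality conditions turn out to be the functional inequality that we want. The main obstacle is that admission probabilities cannot exceed one, and imposing this as a constraint would ruin the optimality conditions. We therefore drop the constraint, and prove with a Bochner-type identity that the maximizer satisfies it anyway.

Lastly, we go beyond reversible systems. The guarantee carries over to phase-type service requirements (Proposition~\ref{prop:phase}) and to order-independent queues with abandonment (Theorem~\ref{theo:oi}). In particular, it covers the redundancy model of~\cite[Section~6]{CM25} on every compatibility graph.

\subsection{Overview}

Section~\ref{sec:model} presents the model and discusses earlier work on mixing. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:examples} applies it to loss networks and to order-independent queues. Section~\ref{sec:cost} gives lower bounds through two toy examples. Section~\ref{sec:case} treats the redundancy model and the consequences for learning, and Section~\ref{sec:conclusion} lists what remains open. Two lemmas on order-independent queues are proved in the appendices.

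\subsection{Notation}

We write $\bN=\{0,1,2,\ldots\}$ and $u^+=\max(u,0)$. The unit vectors of $\bN^n$ are $e_1,\ldots,e_n$, and $\|x\|=\sum_i x_i$. Monotonicity on $\bN^n$ refers to the componentwise order. A \emph{Ferrers set} is a non-empty subset of $\bN^n$ that is closed downwards. An \emph{edge} of a Ferrers set $\cA$ is a pair $e=(x,i)$ with $x\in\bN^n$ and $x+e_i\in\cA$, and we let $\Delta u(e)=u(x+e_i)-u(x)$. For $u,v>0$, we let
\begin{equation}\label{eq:d}
d(u,v)=u\log\frac uv-u+v=\sup_{s\in\bR}\big\{su-(e^s-1)v\big\}.
\end{equation}
This function is non-negative and jointly convex. For a distribution $\pi$ and a positive function $g$, we write $\Ent_\pi(g)=\bE_\pi[g\log g]-\bE_\pi[g]\log\bE_\pi[g]$.

\section{Balanced admission control in monotone networks}\label{sec:model}

\subsection{Monotone Whittle networks}

Let $\cX\subseteq\bN^n$ be a Ferrers set, possibly infinite. A state $x\in\cX$ counts the customers of each class. Class-$i$ customers arrive as a Poisson process with rate $\nu_i>0$, and are lost if $x+e_i\notin\cX$. We let $\nu=\sum_i\nu_i$. The departure rate of class~$i$ is
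\[
\phi_i(x)=\frac{\Phi(x-e_i)}{\Phi(x)}\ \text{ if } x_i>0,\qquad \phi_i(x)=0\ \text{ if } x_i=0,
\]
for some positive function $\Phi$ on $\cX$ with $\Phi(0)=1$. This is a Whittle network without internal routing~\cite{S99}. Its total departure rate is $\mu(x)=\sum_i\phi_i(x)$. It is reversible with respect to $\Pi(x)=\Phi(x)\prod_i\nu_i^{x_i}$, and we give each edge $e=(x,i)$ the weight
\begin{equation}\label{eq:omega}
\omega(e)=\Pi(x)\nu_i=\Pi(x+e_i)\phi_i(x+e_i).
\end{equation}

\begin{definition}\label{def:monotone}
Let $\zeta\ge0$. The network is \emph{$\zeta$-monotone} if, for each edge $(x,i)$ of $\cX$,
\[
\phi_j(x+e_i)\le\phi_j(x)\quad\text{for each } j\ne i,
\qquad\text{and}\qquad
\mu(x+e_i)-\mu(x)\ge\zeta .
\]
\end{definition}

Nothing is assumed about the shape of $\cX$. Loss networks are $\zeta$-monotone, with $\zeta$ the smallest service rate. Parallel multi-server queues that share a memory are $0$-monotone, and so is the processor-sharing queue $\phi_i(x)=x_i/\|x\|$. Section~\ref{sec:oi} gives further examples. The two conditions imply $\phi_i(x+e_i)-\phi_i(x)\ge\zeta$. Hence, when $\zeta>0$,
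\begin{equation}\label{eq:poisson}
\phi_i(x)\ge\zeta x_i,\qquad \Pi(x)\le\prod_{i=1}^n\frac{(\nu_i/\zeta)^{x_i}}{x_i!},\qquad \sum_{x\in\cX}\Pi(x)\le e^{\nu/\zeta}.
\end{equation}

\subsection{Balanced policies and their gain}

A \emph{balanced policy} is a non-increasing function $\Gamma:\cX\to[0,1]$ with $\Gamma(0)=1$. In state $x\in\supp(\Gamma)$, it admits a class-$i$ customer with probability $\Gamma(x+e_i)/\Gamma(x)$. The controlled network is irreducible and reversible on $\supp(\Gamma)$, with stationary distribution
\[
\pi_\Gamma(x)=\frac{\Pi(x)\Gamma(x)}{Z_\Gamma},\qquad Z_\Gamma=\sum_{x\in\cX}\Pi(x)\Gamma(x).
\]
We only consider infinite supports when $\zeta>0$, so that $Z_\Gamma$ is always finite. We write $\bE_\Gamma$ for the expectation when $X\sim\pi_\Gamma$. The \emph{throughput} and the \emph{entropy} of the policy are
\[
\Lambda_\Gamma=\bE_\Gamma[\mu(X)]\le\nu,
\qquad
H_\Gamma=\bE_\Gamma\left[\log\frac{\Pi(X)}{\pi_\Gamma(X)}\right]=\log Z_\Gamma-\bE_\Gamma[\log\Gamma(X)]\ge0 .
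\]
If $\zeta>0$ and $0<u\le1$, then Jensen's inequality and~\eqref{eq:poisson} give
\[
H_\Gamma\le\log\sum_x\Pi(x)u^{\|x\|}+\bE_\Gamma\|X\|\log\frac1u\le\frac{u\nu}\zeta+\frac{\Lambda_\Gamma}\zeta\log\frac1u .
\]
The best choice is $u=\Lambda_\Gamma/\nu$, and it yields
\begin{equation}\label{eq:H}
H_\Gamma\le\frac{\Lambda_\Gamma}{\zeta}\log\frac{e\nu}{\Lambda_\Gamma}\le\frac\nu\zeta .
\end{equation}

The \emph{gain} of the policy is $G_\Gamma=\bE_\Gamma[f(X)]$, where the reward function has the form
\begin{equation}\label{eq:reward}
f(x)=r\mu(x)-c(x),\qquad r>0,\quad c:\cX\to\bR\text{ non-decreasing}.
\end{equation}
In words, each admitted customer brings a reward $r$, and $c$ is a holding cost. Condition~\eqref{eq:reward} only says that $\Delta f\le r\Delta\mu$ on each edge. So when $\zeta>0$, \emph{every} function $f$ with $\Delta f\le L$, for some $L>0$, has this form with $r=L/\zeta$. This covers class-dependent rewards. We let $\Gbal=\sup_\Gamma G_\Gamma$.

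\subsection{Relaxation time and entropy time}

Consider a finite irreducible Markov chain $(S_t)_{t\ge0}$, not necessarily reversible, with transition rates $q$ and stationary distribution $\pi$. Its \emph{relaxation time} $\trel$ and its \emph{entropy time} $\tent$ are the smallest non-negative constants such that, for each positive function $g$,
\begin{align*}
\Var_\pi(g)&\le\frac{\trel}2\sum_{s,s'}\pi(s)q(s,s')\big(g(s)-g(s')\big)^2,\\
\Ent_\pi(g)&\le\tent\sum_{s,s'}\pi(s)q(s,s')\,d\big(g(s),g(s')\big).
\end{align*}
These are the Poincar\'e and modified logarithmic Sobolev inequalities. We recall their standard consequences; see for instance~\cite{BT06}. In stationarity, $\mathrm{Cov}(g(S_0),g(S_t))\le e^{-t/\trel}\Var_\pi(g)$. Taking $g$ close to $1$ shows that $\trel\le2\tent$. When $g$ is the density of the law of $S_t$ with respect to $\pi$, the second sum is the rate at which the relative entropy decreases. The relative entropy therefore decays at least as fast as $e^{-t/\tent}$, and Pinsker's inequality gives
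\begin{equation}\label{eq:pinsker}
\big\|\mathbb P(S_t\in\cdot\mid S_0=s)-\pi\big\|_{\mathrm{TV}}\le\sqrt{\tfrac12\log\tfrac1{\pi(s)}}\;e^{-t/(2\tent)}.
\end{equation}
For a controlled system, $\trel$ and $\tent$ refer to the chain on its recurrent class. This class contains the empty state.

\subsection{Other results on mixing}\label{sec:related}

We compare our results with four lines of earlier work.
\begin{enumerate}
\item[(i)] \emph{Light load.} The hard-core model is a loss network under complete sharing. Its Glauber dynamics mixes optimally fast below the uniqueness threshold~\cite{CLV21,AJKPV21,CE22}, and can mix exponentially slowly above it~\cite{MWW09}. Our bounds hold at every load, because we allow the policy to change.
\item[(ii)] \emph{Weak constraints.} Ding and Mossel~\cite{DM14} studied the random walk on a monotone subset of the hypercube. Fei and Ferreira Pinto~\cite{FF25} proved that, with unit rate per coordinate, its relaxation time is at most a constant divided by the density of the subset; see~\cite{CP26} for subsequent work on the mixing time. In a large loss network, this density is typically exponentially small. Our bound involves only the logarithm of a normalizing constant, divided by the throughput.
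\item[(iii)] \emph{Special geometry.} On interference graphs of polynomial growth, one can obtain delays independent of the size by cutting the graph into small pieces~\cite{SS10}. This is impossible on expanders, and has no analogue for general constraints.
\item[(iv)] \emph{Decompositions of measures.} Austin~\cite{A18} and Eldan~\cite{E20} write general measures as mixtures whose typical component is concentrated or has small correlations. These static properties do not imply fast mixing. Corollary~\ref{coro:mixture} gives an approximate decomposition in which every component is a balanced distribution and mixes fast.
\end{enumerate}

\section{Balanced policies can be made fast}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{theo:main}
Consider a $\zeta$-monotone network with $\zeta\ge0$, a reward function of the form~\eqref{eq:reward}, and a balanced policy $\Gamma_0$ with finite support. For each $\tau>0$, there is a balanced policy $\Gamma$, with $\supp(\Gamma)\subseteq\supp(\Gamma_0)$, under which $\trel\le\tau$ and
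\begin{equation}\label{eq:tradeoff}
G_\Gamma\ge G_{\Gamma_0}-r\sqrt{\frac{2\Lambda_{\Gamma_0}H_{\Gamma_0}}{\tau}} .
\end{equation}
If $\zeta\tau>1$, then $\Gamma$ can be chosen so that, in addition, each positive function $g$ satisfies
\begin{equation}\label{eq:mlsi}
\Ent_{\pi_\Gamma}(g)\le\tau\sum_x\pi_\Gamma(x)\sum_{i:\,x_i>0}\phi_i(x)\,d\big(g(x),g(x-e_i)\big).
\end{equation}
In that case, $\tent\le\tau$.
\end{theorem}

Inequality~\eqref{eq:mlsi} is stronger than $\tent\le\tau$, since it involves only departures. It has the form of Wu's inequality for Poisson measures~\cite{W00}, which is the case of unconstrained infinite-server queues with $\tau=1/\zeta$. By~\eqref{eq:H}, the loss in~\eqref{eq:tradeoff} is at most a fraction $\varepsilon$ of the \emph{collected} reward $r\Lambda_{\Gamma_0}$ as soon as $\zeta\tau\ge2\varepsilon^{-2}\log(e\nu/\Lambda_{\Gamma_0})$.

The proof borrows three ideas. The variational study of logarithmic Sobolev inequalities through their extremal functions goes back to Rothaus~\cite{R81}. Bochner-type identities for jump processes were developed in~\cite{BCDP06}. The perturbation $k$ below is the velocity of the directed heat flow, which was studied on the cube in~\cite{F24,FF25}.

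\subsection{A one-sided Bochner inequality}

Let $\cA\subseteq\cX$ be a finite Ferrers set, and write $\langle u,v\rangle=\sum_{x\in\cA}\Pi(x)u(x)v(x)$. Sums over $e$ range over the edges of $\cA$. A function $\alpha$ on these edges is extended by zero to all other pairs $(x,i)$. For $x\in\cA$, we let
\[
U\alpha(x)=\sum_i\nu_i\,\alpha(x,i),\qquad D\alpha(x)=\sum_{i:\,x_i>0}\phi_i(x)\,\alpha(x-e_i,i).
\]
Let $h$ be a function on $\bN^n$ that is positive on $\cA$ and zero elsewhere, and define
\begin{equation}\label{eq:k}
b(e)=(\Delta h(e))^+,\qquad k=Ub-Db .
\end{equation}
By~\eqref{eq:omega}, each function $u$ on $\cA$ satisfies
\begin{equation}\label{eq:parts}
\langle u,k\rangle=-\sum_e\omega(e)\,b(e)\,\Delta u(e).
\end{equation}
Thus, moving $h$ in the direction $k$ sends mass down the edges along which $h$ increases. The next lemma shows that this also reduces $\sum_e\omega(e)(h(x+e_i)-th(x))^+$, for all levels $t$ at once.

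\begin{lemma}\label{lem:bochner}
Suppose that the network is $0$-monotone. Let $t>0$ and $w(x,i)=h(x+e_i)-th(x)$. Let $\alpha$ be a $\{0,1\}$-valued function on the edges of $\cA$, equal to $1$ where $w>0$ and to $0$ where $w<0$. Then
\begin{equation}\label{eq:bochner}
\sum_{e=(x,i)}\omega(e)\,\alpha(e)\big(k(x+e_i)-tk(x)\big)\le-\sum_e\omega(e)\,\alpha(e)\,b(e)\,\Delta\mu(e).
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side equals $-\langle D\alpha-tU\alpha,\,Db-Ub\rangle$. For $z\in\cA$ and indices $i,j$ with $z_i,z_j>0$, let
\[
M_{ij}(z)=\phi_i(z)\big(\phi_j(z)-\phi_j(z-e_i)\big),
\qquad
R(z)=\sum_{i,j}M_{ij}(z)\,\alpha(z-e_i,i)\,b(z-e_j,j).
\]
For $x\in\cA$ and any $i,j$, we use the shorthand
\[
\alpha=\alpha(x,i),\quad \alpha'=\alpha(x+e_j,i),\quad b=b(x,j),\quad b'=b(x+e_i,j),
\]
and we let $[\,\cdot\,]$ denote the sum over $x,i,j$ with weights $\Pi(x)\nu_i\nu_j$. By~\eqref{eq:omega},
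\[
\langle U\alpha,Ub\rangle=[\alpha b],\qquad
\langle D\alpha,Ub\rangle=[\alpha b'],\qquad
\langle U\alpha,Db\rangle=[\alpha' b].
\]
For the last product, write $\phi_i(z)\phi_j(z)=\phi_i(z)\phi_j(z-e_i)+M_{ij}(z)$. We have $\Pi(z)\phi_i(z)\phi_j(z-e_i)=\Pi(x)\nu_i\nu_j$ if $x=z-e_i-e_j$ belongs to $\bN^n$, and the left-hand side is zero otherwise. Hence $\langle D\alpha,Db\rangle=[\alpha'b']+\sum_z\Pi(z)R(z)$. Altogether,
\begin{equation}\label{eq:identity}
\langle D\alpha-tU\alpha,\,Db-Ub\rangle=\big[(\alpha'-\alpha)(b'-tb)\big]+\sum_{z\in\cA}\Pi(z)R(z).
\end{equation}

Each term in the bracket is non-negative. Indeed,
\[
w(x+e_j,i)-w(x,i)=\Delta h(x+e_i,j)-t\,\Delta h(x,j).
\]
If this number is positive, then $\alpha'\ge\alpha$ and $b'\ge tb$. If it is negative, both inequalities are reversed. If it is zero, then $b'=tb$.

Now fix $z$, and write $\alpha_i=\alpha(z-e_i,i)$ and $b_i=b(z-e_i,i)$. The matrix $M(z)$ is symmetric, because $\phi_i(z)\phi_j(z-e_i)=\Phi(z-e_i-e_j)/\Phi(z)$ for $i\neq j$. Its off-diagonal entries are non-positive by Definition~\ref{def:monotone}. Its $i$-th row sums to $\phi_i(z)(\mu(z)-\mu(z-e_i))$. Therefore
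\[
R(z)=\sum_i\phi_i(z)\big(\mu(z)-\mu(z-e_i)\big)\alpha_ib_i+\sum_{i<j}|M_{ij}(z)|(\alpha_i-\alpha_j)(b_i-b_j).
\]
If $h(z-e_i)<h(z-e_j)$, then $\alpha_i\ge\alpha_j$ and $b_i\ge b_j$. If these two values of $h$ are equal, then $b_i=b_j$. The last sum is thus non-negative, and~\eqref{eq:bochner} follows from~\eqref{eq:identity} and~\eqref{eq:omega}.
\end{proof}

\subsection{A penalized optimization problem}

Let $\cY=\supp(\Gamma_0)$. Fix $\eta>0$, and set
\[
a=e^{-\eta},\qquad \beta=\frac r\eta,\qquad \delta=\frac\beta\tau .
\]
Two more parameters depend on which part of the theorem we prove:
\begin{itemize}
\item if $\zeta\tau>1$, we take $\kappa=0$ and $\sigma=\infty$;
\item otherwise, we take any $\kappa>0$ and $\sigma=\exp(\kappa/(2\delta))>1$.
\end{itemize}
Let $\cK$ be the compact set of functions $h\ge0$ that vanish outside $\cY$ and satisfy $\sum_x\Pi(x)h(x)=1$ and $h(x+e_i)\le\sigma h(x)$ for all $x,i$. The last constraint is absent when $\sigma=\infty$. Elements of $\cK$ need not be non-increasing, so they may prescribe admission ``probabilities'' larger than one.

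For $u,v\ge0$, let
\[
P(u,v)=\sup_{s\ge0}\big\{sv-a(e^s-1)u\big\}.
\]
This function is non-negative, lower semicontinuous, and non-increasing in $u$. It satisfies $P(u,0)=0$, and $P(0,v)=\infty$ for $v>0$. For $u,v>0$, the supremum is attained at $s_0=(\log\frac v{au})^+$, and $P$ is continuously differentiable, with
\begin{equation}\label{eq:dP}
\partial_vP=s_0=\int_a^\infty\ind{v>tu}\frac{\mathrm dt}t,
\qquad
\partial_uP=-a(e^{s_0}-1)=-\int_a^\infty\ind{v>tu}\mathrm dt .
\end{equation}
In particular, $P=u\,\partial_uP+v\,\partial_vP$. We will use two bounds:
\begin{align}
P(u,v)&\le v\,(\eta-1+e^{-\eta}) &&\text{if } 0\le v\le u,\label{eq:P1}\\
P(ug,vg')&\le ug\,\partial_uP(u,v)+vg'\,\partial_vP(u,v)+v\,d(g',g) &&\text{if } u,v,g,g'>0.\label{eq:P2}
\end{align}
The first one is $P(u,v)\le P(v,v)$. For the second one, let $s\ge0$ and $y=s-s_0$. Then
\[
svg'-a(e^s-1)ug=ug\,\partial_uP(u,v)+vg'\,\partial_vP(u,v)+yvg'-ae^{s_0}u\,(e^y-1)g .
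\]
If $s_0>0$, then $ae^{s_0}u=v$. If $s_0=0$, then $au\ge v$ and $y\ge0$. In both cases, the last two terms add up to at most $v(yg'-(e^y-1)g)$, which is at most $v\,d(g',g)$ by~\eqref{eq:d}.

The problem is to maximize, over $h\in\cK$,
\begin{equation}\label{eq:F}
F(h)=\sum_{x\in\cY}\Pi(x)h(x)\big(f(x)-\kappa\|x\|+\delta\log h(x)\big)-\beta J(h),
\end{equation}
where $0\log0=0$ and $J(h)$ is the sum of $\omega(x,i)\,P(h(x),h(x+e_i))$ over the edges $(x,i)$ of $\cY$.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
If $\cY=\{0\}$, we take $\Gamma=\Gamma_0$. Otherwise, $\Lambda_{\Gamma_0}$ and $H_{\Gamma_0}$ are positive. The function $F$ is upper semicontinuous on $\cK$ and finite at $h_0=\Gamma_0/Z_{\Gamma_0}$, so it has a maximizer $h$. Since $J(h)<\infty$, the support $\cA$ of $h$ is a Ferrers set. We will only perturb $h$ on $\cA$. For such perturbations, only the edges of $\cA$ contribute to $J$, and $F$ is continuously differentiable near $h$. The proof has three steps.

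\medskip
\noindent\emph{Step 1: The maximizer is non-increasing.}
Define $b$ and $k$ by~\eqref{eq:k}, and let $\gamma(e)=h(x+e_i)/h(x)$ for each edge $e=(x,i)$ of $\cA$.

We first check that $h+\epsilon k\in\cK$ for small $\epsilon>0$. Positivity on $\cA$ is clear, and~\eqref{eq:parts} with $u=1$ gives the normalization. Suppose that $\sigma<\infty$ and that $\gamma(e)=\sigma$ on some edge $e=(x,i)$. Apply Lemma~\ref{lem:bochner} with $t=\sigma$ and with $\alpha$ the indicator of this single edge. This gives $k(x+e_i)\le\sigma k(x)$, so the constraint on $e$ is preserved.

Next, we use~\eqref{eq:dP} and apply Lemma~\ref{lem:bochner} to $\alpha=\ind{\gamma>t}$ for each $t>a$:
\begin{align*}
J'(h)[k]&=\int_a^\infty\sum_{e=(x,i)}\omega(e)\ind{\gamma(e)>t}\big(k(x+e_i)-tk(x)\big)\frac{\mathrm dt}t\\
&\le-\sum_e\omega(e)\,b(e)\,\Delta\mu(e)\big(\eta+\log\gamma(e)\big).
\end{align*}
Here we used that $\gamma(e)>1>a$ whenever $b(e)>0$. The other terms of $F$ are differentiated with~\eqref{eq:parts}, which yields
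\begin{align*}
F'(h)[k]&\ge\sum_e\omega(e)b(e)\Big(-\Delta f(e)+\kappa-\delta\log\gamma(e)+\beta\Delta\mu(e)\big(\eta+\log\gamma(e)\big)\Big)\\
&\ge\sum_e\omega(e)b(e)\big(\kappa+(\beta\zeta-\delta)\log\gamma(e)\big),
\end{align*}
because $\Delta f\le r\Delta\mu=\beta\eta\Delta\mu$ and $\Delta\mu\ge\zeta$. The last factor is positive whenever $b(e)>0$. Indeed, if $\zeta\tau>1$ then $\beta\zeta>\delta$, and otherwise this factor is at least $\kappa-\delta\log\sigma=\kappa/2$. Since $h$ is a maximizer, $b$ vanishes, so $h$ is non-increasing. Hence $\Gamma=h/h(0)$ is a balanced policy, and $\pi_\Gamma=\Pi h$.

\medskip
\noindent\emph{Step 2: Optimality implies the functional inequalities.}
Let $g$ be positive on $\cA$, with $\bE_\Gamma[g]=1$ and $hg\in\cK$. By Step~1, none of the constraints $\gamma(e)\le\sigma$ is tight. Thus $h\pm\epsilon h(g-1)\in\cK$ for small $\epsilon$, and $F'(h)[h(g-1)]=0$. We have
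\[
\langle hg,\log(hg)\rangle-\langle h,\log h\rangle=\langle h(g-1),1+\log h\rangle+\Ent_{\pi_\Gamma}(g).
\]
Let $\mathcal E(g)$ denote the double sum in~\eqref{eq:mlsi}. Summing~\eqref{eq:P2} over the edges of $\cA$, and using~\eqref{eq:omega} and $J'(h)[h]=J(h)$, gives
\[
J(hg)-J(h)\le J'(h)[h(g-1)]+\mathcal E(g).
\]
The remaining part of $F$ is linear. Therefore
\[
0\ge F(hg)-F(h)\ge\delta\Ent_{\pi_\Gamma}(g)-\beta\,\mathcal E(g),
\]
that is, $\Ent_{\pi_\Gamma}(g)\le\tau\,\mathcal E(g)$. If $\sigma=\infty$, the condition $hg\in\cK$ always holds, and~\eqref{eq:mlsi} follows by homogeneity. In both cases, we may take $g=1+\epsilon u$, where $\bE_\Gamma[u]=0$ and $\epsilon$ is small. The terms of order $\epsilon^2$ give
\begin{equation}\label{eq:poincare}
\Var_{\pi_\Gamma}(u)\le\tau\sum_x\pi_\Gamma(x)\sum_{i:\,x_i>0}\phi_i(x)\big(u(x)-u(x-e_i)\big)^2 .
\end{equation}
By reversibility, this says that $\trel\le\tau$.

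\medskip
\noindent\emph{Step 3: The loss is small.}
Since $\Pi(0)=1$, we have $h\le h(0)=\pi_\Gamma(0)\le1$. So $\log h\le0$, and $G_\Gamma\ge F(h)\ge F(h_0)$. Moreover, $\sum_x\Pi(x)h_0(x)\log h_0(x)=-H_{\Gamma_0}$, while~\eqref{eq:P1} and~\eqref{eq:omega} give $J(h_0)\le\Lambda_{\Gamma_0}(\eta-1+e^{-\eta})$. Thus
\begin{equation}\label{eq:loss}
G_{\Gamma_0}-G_\Gamma\le\frac r\eta\left(\frac{H_{\Gamma_0}}\tau+\Lambda_{\Gamma_0}\,(\eta-1+e^{-\eta})\right)+\kappa\,\bE_{\Gamma_0}\|X\| .
\end{equation}
Choose $\eta=\sqrt{2H_{\Gamma_0}/(\tau\Lambda_{\Gamma_0})}$. Since $\eta-1+e^{-\eta}<\eta^2/2$, the first term is strictly smaller than $r\sqrt{2\Lambda_{\Gamma_0}H_{\Gamma_0}/\tau}$. This proves~\eqref{eq:tradeoff} when $\kappa=0$, and also when $\kappa>0$ is chosen small enough.
\end{proof}

\subsection{Near-optimal policies and mixtures}

When $\zeta>0$, the theorem takes a form that depends neither on a reference policy nor on the size of the system.

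\begin{corollary}\label{coro:optimal}
Consider a $\zeta$-monotone network with $\zeta>0$, on a finite or infinite Ferrers set, and a reward function of the form~\eqref{eq:reward}. For each $\varepsilon\in(0,1)$, there is a balanced policy $\Gamma$ with finite support such that
\[
G_\Gamma\ge\Gbal-\varepsilon r\nu,
\]
and such that~\eqref{eq:mlsi} and~\eqref{eq:poincare} hold with $\tau=2/(\varepsilon^2\zeta)$. Starting empty, the network is at total variation distance at most $\sqrt{\nu/(2\zeta)}\,e^{-\varepsilon^2\zeta t/4}$ from equilibrium at time $t$.
\end{corollary}

\begin{proof}
We have $\Gbal\le r\nu-c(0)<\infty$. By monotone convergence, the gain of any balanced policy is the limit of the gains of its truncations to $\{\|x\|\le N\}$. So $\Gbal$ is also the supremum over policies $\Gamma_0$ with finite support. Run the previous proof with $\eta=\varepsilon$. By~\eqref{eq:loss} and~\eqref{eq:H}, the loss is at most
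\[
r\nu\left(\frac\varepsilon2+\frac{\varepsilon-1+e^{-\varepsilon}}\varepsilon\right).
\]
This is strictly less than $\varepsilon r\nu$ and does not depend on $\Gamma_0$, so it suffices to take $G_{\Gamma_0}$ close enough to $\Gbal$. The last claim follows from~\eqref{eq:pinsker}, since $1/\pi_\Gamma(0)=Z_\Gamma\le e^{\nu/\zeta}$.
\end{proof}

A fast policy may have to favor some classes permanently, as in the second example of Section~\ref{sec:cost}. By drawing a fast policy at random, once and for all, we can approximate $\Gamma_0$ for all holding costs simultaneously.

\begin{corollary}\label{coro:mixture}
Let the network, $\Gamma_0$, and $\tau$ be as in Theorem~\ref{theo:main}. There is a finite mixture $\bar\pi$ of stationary distributions of balanced policies, each with $\trel\le\tau$ (and $\tent\le\tau$ if $\zeta\tau>1$), such that $\bar\pi$ is stochastically dominated by $\pi_{\Gamma_0}$ and
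\[
\bE_{\bar\pi}[\mu]\ge\Lambda_{\Gamma_0}-\sqrt{2\Lambda_{\Gamma_0}H_{\Gamma_0}/\tau}.
\]
\end{corollary}

\begin{proof}
Let $\ell$ denote the right-hand side. Let $\mathcal C$ be the set of distributions $\pi_\Gamma$ on $\cY$ that satisfy~\eqref{eq:poincare}, and also~\eqref{eq:mlsi} if $\zeta\tau>1$. This set is compact. Map each $\pi\in\mathcal C$ to the vector with coordinates $\ell-\bE_\pi[\mu]$ and $\pi(\mathcal U)-\pi_{\Gamma_0}(\mathcal U)$, where $\mathcal U$ ranges over the subsets of $\cY$ that are closed upwards in $\cY$. If the claim fails, the convex hull of the image misses the non-positive orthant. By strict separation, there are $r\ge0$ and $\lambda_{\mathcal U}\ge0$ such that, with $c=\sum_{\mathcal U}\lambda_{\mathcal U}\mathbf 1_{\mathcal U}$,
\[
\bE_\pi[r\mu-c]<r\ell-\bE_{\Gamma_0}[c]\qquad\text{for each }\pi\in\mathcal C.
\]
By compactness, we may assume $r>0$. This contradicts Theorem~\ref{theo:main}, applied to the network restricted to $\cY$.
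\end{proof}

\section{Two canonical examples}\label{sec:examples}

\subsection{Loss networks}

A loss network has $\phi_i(x)=\zeta_ix_i$, where $1/\zeta_i$ is the mean holding time of class~$i$. The Ferrers set $\cX$ may describe link capacities, interference between wireless links, or any other constraint. Let $\rho_i=\nu_i/\zeta_i$, $\rho=\sum_i\rho_i$, and $\zeta=\min_i\zeta_i$.

\begin{corollary}\label{coro:loss}
Consider a loss network and a reward function with $\Delta f\le1$. For each $\varepsilon\in(0,1)$, there is a balanced policy $\Gamma$ with finite support such that
\[
G_\Gamma\ge\Gbal-\varepsilon\rho,\qquad \max(\trel,\tent)\le\frac2{\varepsilon^2\zeta}.
\]
Starting empty, the network is at total variation distance at most $\sqrt{\rho/2}\,e^{-\varepsilon^2\zeta t/4}$ from equilibrium at time $t$.
\end{corollary}

\begin{proof}
Consider the slower network with arrival rates $\zeta\rho_i$ and departure rates $\zeta x_i$. It is $\zeta$-monotone and has the same measure $\Pi$, hence the same gains. Apply Corollary~\ref{coro:optimal} to it with $r=1/\zeta$. Restoring the original rates only increases the right-hand sides of~\eqref{eq:mlsi} and~\eqref{eq:poincare}. Finally, $Z_\Gamma\le e^\rho$.
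\end{proof}

With $f(x)=\|x\|$, the quantity $1-G_\Gamma/\rho$ is the fraction of the offered load that is blocked. This gives the statement in the abstract.

\paragraph*{Phase-type service requirements}
The gain of a balanced policy is insensitive to the distribution of the service requirements. We now show that fast mixing is preserved too, with the same policy, up to a factor that depends only on these distributions. The argument applies to every $\zeta$-monotone network with $\zeta>0$.

Suppose that class-$i$ requirements have a phase-type distribution with unit mean. Let $T_i(k,l)$ be the rate from phase $k\ge1$ to phase $l\ne k$, where $l=0$ stands for completion. Let $p_i(k)>0$ be the mean time spent in phase $k$, so that $p_i$ is a probability vector. In the network, the phase process of each class-$i$ customer runs at speed $\phi_i(x)/x_i$. The microstate counts the customers of each class in each phase. In stationarity, the macrostate $x$ has distribution $\pi_\Gamma$ and, given $x$, the phases are independent with distributions $p_i$~\cite[Chapter~3]{S99}. Let $\lambda$ be the largest constant such that
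\[
\lambda\sum_{k\ge1}p_i(k)(u_k-u_0)^2\le\sum_{k\ge1}\sum_{l\ne k}p_i(k)T_i(k,l)(u_k-u_l)^2
\]
for each class $i$ and each vector $u$. It is positive because completion can be reached from every phase.

\begin{proposition}\label{prop:phase}
Let $\Gamma$ have finite support and satisfy~\eqref{eq:mlsi} with $\zeta\tau\ge1$. With phase-type requirements, the microstate chain has $\trel\le2\tau/\lambda$. If $T_i(k,0)\ge\lambda'>0$ for all $i,k$, then also $\tent\le\tau/\lambda'$.
\end{proposition}

\begin{proof}
For a microstate $y$ with macrostate $x-e_i$, let $m(y,i)=\pi_\Gamma(x)\phi_i(x)\,\mathbb P(y\mid x-e_i)$. Write $y^{ik}$ for $y$ with one more class-$i$ customer in phase $k$, and $y^{i0}=y$. The stationary flow from $y^{ik}$ to $y^{il}$ is $m(y,i)p_i(k)T_i(k,l)$.

Let $g$ be a positive function of the microstate. Let $\bar g(x)$ be its conditional mean given $x$, and let $\tilde g(y,i)=\sum_kp_i(k)g(y^{ik})$. Then $\Ent(g)=\Ent_{\pi_\Gamma}(\bar g)+\bE_\Gamma[\Ent(g\mid X)]$. By~\eqref{eq:mlsi} and the convexity of $d$, the first term is at most $\tau\sum_{y,i}m(y,i)\,d(\tilde g(y,i),g(y))$. By subadditivity of entropy for product measures, and since $x_i\le\phi_i(x)/\zeta\le\tau\phi_i(x)$, the second term is at most $\tau\sum_{y,i}m(y,i)\Ent_{p_i}(g(y^{i\cdot}))$. Adding the two bounds gives
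\[
\Ent(g)\le\tau\sum_{y,i}m(y,i)\sum_{k\ge1}p_i(k)\,d\big(g(y^{ik}),g(y)\big),
\]
which proves the second claim. Inequality~\eqref{eq:mlsi} implies~\eqref{eq:poincare}, so the same computation applies with $\Var$ in place of $\Ent$ and $(u-v)^2$ in place of $d(u,v)$. The first claim then follows from the definition of $\lambda$.
\end{proof}

\subsection{Order-independent queues}\label{sec:oi}

The microstate of an order-independent (OI) queue~\cite{BKK95} is the word $s=s_1\cdots s_\ell$ that lists the classes of the customers from oldest to newest. Its macrostate $|s|\in\cX$ counts the letters of each class. Admitted customers join the end of the word. The customer in position $p$ leaves at rate $\mu(|s_1\cdots s_p|)-\mu(|s_1\cdots s_{p-1}|)$. We assume that the rate function $\mu$ is defined on $\bN^n$, with $\mu(0)=0$, and that for some $\zeta>0$ and each class $i$,
\begin{equation}\label{eq:oi}
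x\mapsto\mu(x+e_i)-\mu(x)\quad\text{is non-increasing and at least }\zeta .
\end{equation}
This holds when the service capacity is non-decreasing with diminishing returns and customers abandon at rate at least $\zeta$. We let $\bar\mu=\max_i\mu(e_i)$.

Under a balanced policy $\Gamma$, the stationary probability of $s$ is proportional to
\[
\Gamma(|s|)\prod_{p=1}^\ell\frac{\nu_{s_p}}{\mu(|s_1\cdots s_p|)},
\]
see~\cite[Sections~3.3 and~4.1]{CM25}. The macrostate therefore has the distribution $\pi_\Gamma$ of the Whittle network defined by
\[
\Phi(x)=\sum_{s:\,|s|=x}\ \prod_{p}\frac1{\mu(|s_1\cdots s_p|)}.
\]
We call it the \emph{associated network}; this correspondence is described in~\cite{BC17} and~\cite[Section~4.3]{CM25}. Splitting the sum according to the last letter shows that its total departure rate is indeed $\mu$.

\begin{lemma}\label{lem:oi-monotone}
Under~\eqref{eq:oi}, the associated network is $\zeta$-monotone.
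\end{lemma}
\begin{proof}
See Appendix~\ref{app:monotone}.
\end{proof}

The OI queue is not reversible in general, and its macrostate is not Markov. To transfer~\eqref{eq:mlsi}, we need to control the order of the customers. Let $\bE_x$ and $\Ent_x$ refer to the stationary distribution of the word given $|s|=x$, which does not depend on $\Gamma$. Let $s^{-p}$ be the word $s$ without its $p$-th letter.

\begin{lemma}\label{lem:oi-entropy}
Assume~\eqref{eq:oi}. Let $g$ be a positive function on words, and let $\bar g(x)=\bE_x[g]$. For each $x\in\cX$,
\[
\sum_{i:\,x_i>0}\phi_i(x)\,d\big(\bar g(x),\bar g(x-e_i)\big)+\zeta\Ent_x(g)\le\bar\mu\,\bE_x\Big[\sum_p d\big(g(s),g(s^{-p})\big)\Big].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\begin{theorem}\label{theo:oi}
Consider an OI queue that satisfies~\eqref{eq:oi}, on any Ferrers set, and a reward function of the form~\eqref{eq:reward}. For each $\varepsilon\in(0,1)$, there is a balanced policy $\Gamma$ with finite support such that $G_\Gamma\ge\Gbal-\varepsilon r\nu$ and the microstate chain satisfies
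\[
\tent\le\frac{2\bar\mu}{\varepsilon^2\zeta^2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:oi-monotone}, we can apply Corollary~\ref{coro:optimal} to the associated network. Let $\Gamma$ be the resulting policy and $\tau=2/(\varepsilon^2\zeta)$. For each positive function $g$, we have
\begin{align*}
\Ent(g)&=\Ent_{\pi_\Gamma}(\bar g)+\sum_x\pi_\Gamma(x)\Ent_x(g)\\
&\le\tau\sum_x\pi_\Gamma(x)\Big(\sum_{i:\,x_i>0}\phi_i(x)\,d\big(\bar g(x),\bar g(x-e_i)\big)+\zeta\Ent_x(g)\Big)
&&\text{by~\eqref{eq:mlsi} and }\zeta\tau\ge1,\\
&\le\tau\bar\mu\sum_x\pi_\Gamma(x)\,\bE_x\Big[\sum_pd\big(g(s),g(s^{-p})\big)\Big]
&&\text{by Lemma~\ref{lem:oi-entropy}}.
\end{align*}
Each customer leaves at rate at least $\zeta$, so $\tent\le\tau\bar\mu/\zeta$.
\end{proof}

\section{The cost of fast mixing}\label{sec:cost}

Two toy examples show what cannot be improved in the results above.

\subsection{The exponent in Theorem~\ref{theo:main} is optimal}

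Consider a single-class, single-server queue with unit arrival and service rates and $\cX=\{0,\ldots,N-1\}$. It is $0$-monotone. Take $f=\mu$, so that $G_\Gamma=1-\pi_\Gamma(0)$.

Under any policy $\Gamma$, the distribution $\pi_\Gamma$ is non-increasing. If we add to $X$ an independent uniform variable on $[0,1]$, we get a density bounded by $\pi_\Gamma(0)$. Such a density has variance at least $1/(12\pi_\Gamma(0)^2)$, so $\Var(X)\ge(\pi_\Gamma(0)^{-2}-1)/12$. If $\trel\le\tau$, then~\eqref{eq:poincare} with $u(x)=x$ gives $\Var(X)\le\tau$. Hence $\pi_\Gamma(0)\ge(12\tau+1)^{-1/2}$.

Now let $N=\lceil2\sqrt{12\tau+1}\,\rceil$ and $\Gamma_0\equiv1$, so that $\pi_{\Gamma_0}(0)=1/N$ and $H_{\Gamma_0}=\log N$. Every policy with $\trel\le\tau$ satisfies
\[
G_{\Gamma_0}-G_\Gamma\ge\frac1{2\sqrt{12\tau+1}},
\]
whereas the loss allowed by~\eqref{eq:tradeoff} is at most $\sqrt{2\log N/\tau}$. As $\tau\to\infty$, the bound~\eqref{eq:tradeoff} is thus tight up to a factor $O(\sqrt{\log\tau})$.

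\subsection{The best balanced policy can be exponentially slow}

Consider a loss network with $2m$ classes, $m\ge2$, split into two groups of size $m$. All arrival and service rates equal one. Each class has at most one customer, and customers of different groups cannot be present together. So $\cX$ consists of two $m$-dimensional cubes that share the empty state, and $\Pi\equiv1$. We take $f(x)=\|x\|$. The total load is $\rho=2m$.

\begin{proposition}\label{prop:slow}
Let $\varepsilon=2^{-m-4}$. In this network, every balanced policy with $G_\Gamma\ge\Gbal-\varepsilon\rho$ has
\[
\trel\ge\frac{2^m}{64m}\ge\frac1{1024\,\varepsilon\log_2(1/\varepsilon)}.
\]
\end{proposition}

\begin{proof}
Write $\pi=\pi_\Gamma$, which is non-increasing. For $j\in\{1,2\}$, let $p_j$ be the probability of the top state of cube $j$. Let $V_j$ be the sum of $\pi(x)-\pi(x+e_i)$ over the edges of that cube. Counting edges shows that $V_j$ is also the sum of $\pi(x)(m-2\|x\|)$ over the cube. Therefore $2G_\Gamma=m(1+\pi(0))-V_1-V_2$.

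The $m$ cyclic shifts of an ordering of the coordinates give $m$ edge-disjoint increasing paths from the bottom to the top of a cube. Hence $V_j\ge m(\pi(0)-p_j)$, and
\[
2G_\Gamma-m\le m\big(p_1+p_2-\pi(0)\big).
\]
Complete sharing has $V_1=V_2=0$, so $2\Gbal-m\ge m2^{-m-1}$. The assumption on $G_\Gamma$ then gives $p_1+p_2-\pi(0)\ge2^{-m-2}$.

Since $p_j\le\pi(0)$, both $p_1$ and $p_2$ are at least $2^{-m-2}$. So the non-empty states of each cube have total probability at least $1/8$. Also, $\pi(0)\le p_1+p_2\le1/(2^m-1)\le2^{1-m}$. Let $u$ equal $1$ on the non-empty states of one cube, $-1$ on those of the other, and $0$ at the empty state. Its variance is at least $1/16$. The double sum in~\eqref{eq:poincare} equals $\sum_i\pi(e_i)$, which is at most $4m2^{-m}$. The claim follows.
\end{proof}

In particular, Corollary~\ref{coro:loss} has no analogue for exactly optimal policies, and its dependence on $1/\varepsilon$ has to be polynomial.

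\section{Case study}\label{sec:case}

\subsection{Redundancy with abandonment}

We return to the model of~\cite[Section~6.1]{CM25}, which adds abandonment to the redundancy system of~\cite{G16}. Classes and servers are linked by a bipartite compatibility graph. Server $j$ works at rate $\mu_j$ on its oldest compatible customer. A class-$i$ customer abandons at rate $\zeta_i>0$, and brings a reward $r_i>0$ if it completes service. Let $m_i>0$ be the total rate of the servers compatible with class $i$, and let $\zeta=\min_i\zeta_i$.

\begin{corollary}\label{coro:redundancy}
For every compatibility graph, all arrival rates, and each $\varepsilon\in(0,1)$, there is a balanced policy with finite support whose long-run reward rate is within $\varepsilon\nu\max_i(r_im_i)/\zeta$ of the supremum over balanced policies, and under which
\[
\tent\le\frac{2\max_i(m_i+\zeta_i)}{\varepsilon^2\zeta^2}.
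\]
\end{corollary}

\begin{proof}
The system is an OI queue in which $\mu(x)$ is $\sum_i\zeta_ix_i$ plus the total rate of the servers compatible with some customer in $x$. This function satisfies~\eqref{eq:oi}, with $\bar\mu=\max_i(m_i+\zeta_i)$.

OI queues are quasi-reversible: the flow out of a microstate due to class-$i$ arrivals equals the flow into it due to class-$i$ departures~\cite[Section~4.1]{CM25}. Summing this over the microstates with macrostate $x-e_i$ shows that the mean departure rate of class $i$, given $x$, is $\phi_i(x)$. Its mean service rate is thus $\phi_i(x)-\zeta_ix_i\in[0,m_i]$. The long-run reward rate is therefore $G_\Gamma$, with
\[
f(x)=\sum_ir_i\big(\phi_i(x)-\zeta_ix_i\big).
\]
By Lemma~\ref{lem:oi-monotone}, adding a class-$i$ customer does not increase the terms of the other classes. Hence $\Delta f(x,i)\le r_im_i$, and Theorem~\ref{theo:oi} applies with $r=\max_i(r_im_i)/\zeta$.
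\end{proof}

\subsection{Reinforcement learning}

The gradient estimators of~\cite{CJSS25,CM25} replace stationary expectations with averages along one trajectory. Under the policies above, the accuracy of time averages does not deteriorate with the size of the system. Let $u$ be a function of the microstate with values in $[0,1]$, and start the system empty. Then
\[
\bE\left[\Big(\frac1T\int_{t_0}^{t_0+T}u(S_t)\,\mathrm dt-\bE_\pi[u]\Big)^2\right]\le\frac{\tent}T+\sqrt{\frac\nu{2\zeta}}\;e^{-t_0/(2\tent)} .
\]
Indeed, in stationarity the left-hand side is at most $2\trel\Var_\pi(u)/T\le\tent/T$, and~\eqref{eq:pinsker} accounts for the initial state. For a given accuracy, the averaging period is independent of the number of classes and of the load. The warm-up period is logarithmic in the load.

\begin{remark}
In the proof of Theorem~\ref{theo:main}, Step~1 and the derivation of~\eqref{eq:poincare} use only arbitrarily small perturbations of $h$. So \emph{every local maximizer} of~\eqref{eq:F} with a finite value defines a balanced admission policy with $\trel\le\tau$. It also satisfies~\eqref{eq:loss} whenever $F(h)\ge F(h_0)$, as is the case if it was reached by ascent from $h_0$. Note that~\eqref{eq:F} \emph{penalizes} the entropy of the stationary distribution, whereas the regularizers that are customary in reinforcement learning reward entropy.
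\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that near-optimal balanced admission control never requires metastability, in monotone Whittle networks and in OI queues that satisfy~\eqref{eq:oi}. When each customer leaves at a rate bounded away from zero, a fraction $\varepsilon$ of the offered reward buys a relaxation time of order $\varepsilon^{-2}$, regardless of the size, the load, and the constraints.

Several questions remain open. The exponent $2$ is optimal in the generality of Theorem~\ref{theo:main}, but for loss networks we only know that the best exponent lies between $1$ and $2$. Our benchmark is the best balanced policy, so the gap between balanced and unrestricted policies is a separate matter. Finally, we prove existence and give no efficient algorithm: problem~\eqref{eq:F} is not concave, and it has one variable per state. It would be useful to identify low-dimensional families of balance functions in which the local maximizers of~\eqref{eq:F} still mix fast.

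\appendix

\section{Proof of Lemma~\ref{lem:oi-monotone}}\label{app:monotone}

In both appendices, we give the customers distinct labels, denoted by $a$ and $b$. For a finite set $C$ of customers with class counts $x$, we write $\mu(C)=\mu(x)$ and $C-a=C\setminus\{a\}$. By~\eqref{eq:oi}, $\mu$ is a submodular set function. Let
\[
\Psi(C)=\sum_{s}\prod_p\frac1{\mu(\{s_1,\ldots,s_p\})},\qquad \psi_a(C)=\frac{\Psi(C-a)}{\Psi(C)}\quad\text{for }a\in C,
\]
where the sum is over the orderings $s$ of $C$, and $\Psi(\emptyset)=1$. We set $\psi_a(C)=0$ for $a\notin C$. Then $\Psi(C)=\Phi(x)\prod_ix_i!$. Hence $\psi_a(C)=\phi_i(x)/x_i$ for a customer $a\in C$ of class $i$, and $\sum_a\psi_a(C)=\mu(C)$.

The second condition of Definition~\ref{def:monotone} is part of~\eqref{eq:oi}. For the first one, it suffices to prove that
\begin{equation}\label{eq:psi}
\psi_a(C)\le\psi_a(C-b)\qquad\text{for distinct }a,b\in C.
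\end{equation}
We use the four functions theorem in the form of~\cite[Theorem~2.1]{KR80}. It states that if non-negative measurable functions on a product of real intervals satisfy $F_1(t)F_2(t')\le F_3(t\vee t')F_4(t\wedge t')$ for all $t,t'$, then $\int F_1\int F_2\le\int F_3\int F_4$ for any $\sigma$-finite product measure.

Equip each coordinate of $[0,\infty)^C$ with the Lebesgue measure plus a unit mass at $0$. For $B\subseteq C$, let
\[
F_B(t)=\ind{\{a:t_a>0\}=B}\exp\Big(-\int_0^\infty\mu(\{a:t_a>u\})\,\mathrm du\Big).
\]
Let $s_1\cdots s_\ell$ be an ordering of $B$. On the region $t_{s_1}>\cdots>t_{s_\ell}>0$, the integral in the exponent is $\sum_p(t_{s_p}-t_{s_{p+1}})\mu(\{s_1,\ldots,s_p\})$, with the convention $t_{s_{\ell+1}}=0$. Integrating over these gaps and summing over the orderings gives $\int F_B=\Psi(B)$. The submodularity of $\mu$, applied at each level $u$, gives
\[
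F_B(t)F_{B'}(t')\le F_{B\cup B'}(t\vee t')\,F_{B\cap B'}(t\wedge t').
\]
Hence $\Psi(B)\Psi(B')\le\Psi(B\cup B')\Psi(B\cap B')$. Taking $B=C-a$ and $B'=C-b$ proves~\eqref{eq:psi}. \qed

\section{Proof of Lemma~\ref{lem:oi-entropy}}\label{app:entropy}

We argue by induction on the number of customers, conditioning on the newest one, in the spirit of the martingale method of~\cite{LY93}. Let $\bE_C$ and $\Ent_C$ refer to the distribution on the orderings of $C$ that is proportional to the terms of $\Psi(C)$. Erasing the labels turns it into the distribution that defines $\bE_x$. For a positive function $g$ on words, let
\[
W(C,g)=\sum_{a\in C}\psi_a(C)\,d\big(\bE_C[g],\bE_{C-a}[g]\big),\qquad
\cD(C,g)=\sum_{a\in C}\bE_C\big[d(g(s),g(s\setminus a))\big],
\]
where $s\setminus a$ is the word $s$ without customer $a$. It suffices to show that, for all $C$ and $g$,
\begin{equation}\label{eq:claim}
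W(C,g)+\zeta\Ent_C(g)\le\bar\mu\,\cD(C,g).
\end{equation}
Both sides vanish if $C=\emptyset$. Let $C$ be non-empty, and write $\psi_a=\psi_a(C)$. By~\eqref{eq:psi}, $\psi_a\le\psi_a(\{a\})=\mu(\{a\})\le\bar\mu$. Define $g^b(s)=g(sb)$, and
\[
\bar g=\bE_C[g],\qquad \bar g_a=\bE_{C-a}[g],\qquad \bar g^b=\bE_{C-b}[g^b],\qquad \bar g_a^b=\bE_{C-a-b}[g^b].
\]

\medskip
\noindent\emph{Step 1: Conditioning on the last customer.}
Under $\bE_C$, the last customer is $b$ with probability $\psi_b/\mu(C)$. Given this, the others are ordered as under $\bE_{C-b}$. Hence $\sum_b\psi_b(\bar g^b-\bar g)=0$, and
\begin{align}
\mu(C)\Ent_C(g)&=\sum_b\psi_b\Big(\Ent_{C-b}(g^b)+d(\bar g^b,\bar g)\Big),\label{eq:rec-ent}\\
\mu(C)\,\cD(C,g)&\ge\sum_b\psi_b\Big(\cD(C-b,g^b)+d(\bar g^b,\bar g_b)\Big).\label{eq:rec-D}
\end{align}
In~\eqref{eq:rec-D}, the term in which the last customer is removed was bounded using the convexity of $d$.

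\medskip
\noindent\emph{Step 2: A recursion for $W$.}
We prove that
\begin{equation}\label{eq:rec-W}
\mu(C)W(C,g)+\zeta\sum_b\psi_b\,d(\bar g^b,\bar g)\le\sum_b\psi_b\Big(W(C-b,g^b)+\bar\mu\,d(\bar g^b,\bar g_b)\Big).
\end{equation}
Let $M_{ab}=\psi_a(\psi_b-\psi_b(C-a))$ for $a,b\in C$. This matrix is symmetric, because $\psi_a\psi_b(C-a)=\psi_b\psi_a(C-b)$. Its off-diagonal entries are non-positive by~\eqref{eq:psi}. Its row sums $R_a$ satisfy
\begin{equation}\label{eq:rows}
R_a=\psi_a\big(\mu(C)-\mu(C-a)\big)\ge\zeta\psi_a,\qquad R_a+\sum_{b\ne a}|M_{ab}|=M_{aa}=\psi_a^2\le\bar\mu\psi_a .
\end{equation}
Let $y_a=\log(\bar g/\bar g_a)$. By~\eqref{eq:d}, $d(\bar g^b,\bar g_a^b)\ge y_a\bar g^b-(e^{y_a}-1)\bar g_a^b$. We also have $\sum_{b\ne a}\psi_b(C-a)\bar g_a^b=\mu(C-a)\bar g_a$. Consequently,
\[
\sum_{b\ne a}\psi_b(C-a)\,d(\bar g^b,\bar g_a^b)\ge\mu(C-a)\,d(\bar g,\bar g_a)+y_a\sum_{b\ne a}\psi_b(C-a)(\bar g^b-\bar g).
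\]
Multiply by $\psi_a$ and sum over $a$. Using $\sum_b\psi_b(\bar g^b-\bar g)=0$, we obtain
\begin{align*}
\sum_b\psi_bW(C-b,g^b)
&\ge\sum_a\psi_a\,\mu(C-a)\,d(\bar g,\bar g_a)-\sum_{a,b}M_{ab}\,y_a(\bar g^b-\bar g)\\
&=\mu(C)W(C,g)-\sum_aR_a\Big(d(\bar g,\bar g_a)+y_a(\bar g^a-\bar g)\Big)\\
&\qquad-\sum_{a<b}|M_{ab}|(y_a-y_b)(\bar g^a-\bar g^b).
\end{align*}
A direct computation gives
\[
d(\bar g,\bar g_a)+y_a(\bar g^a-\bar g)=d(\bar g^a,\bar g_a)-d(\bar g^a,\bar g).
\]
Since $y_a-y_b=\log(\bar g_b/\bar g_a)$, formula~\eqref{eq:d} gives $(y_a-y_b)\bar g^a\le d(\bar g^a,\bar g_a)+\bar g_b-\bar g_a$. Adding the same bound with $a$ and $b$ exchanged, we get
\[
(y_a-y_b)(\bar g^a-\bar g^b)\le d(\bar g^a,\bar g_a)+d(\bar g^b,\bar g_b).
\]
Therefore
\[
\sum_b\psi_bW(C-b,g^b)\ge\mu(C)W(C,g)+\sum_aR_a\,d(\bar g^a,\bar g)-\sum_aM_{aa}\,d(\bar g^a,\bar g_a),
\]
and~\eqref{eq:rec-W} follows from~\eqref{eq:rows}.

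\medskip
\noindent\emph{Step 3: Induction.}
By~\eqref{eq:rec-ent} and~\eqref{eq:rec-W},
\[
\mu(C)\big(W(C,g)+\zeta\Ent_C(g)\big)\le\sum_b\psi_b\Big(W(C-b,g^b)+\zeta\Ent_{C-b}(g^b)+\bar\mu\,d(\bar g^b,\bar g_b)\Big).
\]
Apply the induction hypothesis to each pair $(C-b,g^b)$, and then use~\eqref{eq:rec-D}. The right-hand side is at most $\bar\mu\,\mu(C)\,\cD(C,g)$, which proves~\eqref{eq:claim}. \qed

\end{document}
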